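# The entrywise price of covariance-accurate imputation

Claude

*Autonomous unpublished manuscript*

## Abstract

Imputation methods are usually judged by their entrywise error, yet the completed table is often used to compute a covariance matrix. We ask how much entrywise accuracy must be given up to make this covariance accurate in operator norm. We show that any imputation can be repaired, without changing an observed cell, so that its sample covariance attains the dimension-free minimax rate while its mean squared error at most doubles. The constant 2 is optimal and needs no model for the data. A semidefinite program achieves it with a logarithmic loss in the covariance rate. For high-dimensional Gaussian data with random eigenvectors, we then determine the whole trade-off curve between the two errors. The price of a consistent covariance equals 2 only for a flat limiting spectrum, and it can be arbitrarily close to 1.

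## 1 Introduction

A covariance matrix can be estimated from incomplete data by debiasing the covariance of the zero-filled table [12], or by imputing the missing cells and taking the sample covariance. Lounici and Pacreau [13] compared the two approaches in operator norm and found that deep imputation methods did poorly. They suggested that training for entrywise error was responsible, and proposed trying other training metrics. This raises a more basic question: *are the two criteria in conflict, and by how much?*

Conditional means are known to be underdispersed, and squared error is known to be a poor guide to distributional accuracy [17]. The quantitative results closest to ours assume a known law. Blau and Michaeli [3] observed that posterior sampling reproduces this law at twice the minimal squared error. Ohayon et al. [18] showed that it is the only way to do so while agreeing with the observations. Without that agreement, moment matching is the subject of constrained Bayes estimation [8, 11], and Freirich et al. [6] found the trade-off between squared error and Wasserstein distance.

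In survey sampling, calibrated imputation moves preliminary imputations as little as possible to match estimated totals [2] or covariances [7]. Our first result belongs to this tradition. For such a nearest-point correction, the triangle inequality gives a factor 4 in squared error, and covariance constraints make the computation nonconvex.

**Contributions.** We first prove that a randomized correction achieves the factor 2 relative to *any* given imputation, for *every* table compatible with the constraints. It needs no prior and no knowledge of how the imputation was produced. We show that 2 is optimal, and we give a convex version with dimension-free guarantees. We then compute the exact trade-off for Gaussian data with Haar eigenvectors and any limiting spectrum bounded away from zero and infinity. Keeping the observed cells adds exactly two constraints to the unconstrained problem. As a consequence, posterior sampling is a strictly suboptimal way to preserve the covariance unless the limiting spectrum is flat.

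## 2 Missing values and imputation setting

Let $X\in\mathbb R^{n\times p}$ have rows $x_1,\dots,x_n$. In row $i$ we observe the cells in $O_i\subset[p]$, and $P_i$ is the projection on these coordinates. The zero-filled table $X^0$ has rows $P_ix_i$.

**Missing values.** In the MCAR setting, the rows are i.i.d. and centred with covariance $\Sigma$. Each cell is observed with probability $\delta\in(0,1)$, independently of everything else. Theorems 1 and 2 do not need this assumption.

**Imputations.** A *completion* is a table $Z$ with $P_iz_i=P_ix_i$ for all $i$. An *imputation procedure* computes a completion from $X^0$, the sets $O_i$ and independent randomness. Writing $S(Z)=Z^\top Z/n$, we compare the errors
$$\|Z-X\|_F^2\qquad\text{and}\qquad\|S(Z)-\Sigma\|.$$

**Notations.** The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The effective rank is $\mathbf r(\Sigma)=\operatorname{tr}\Sigma/\|\Sigma\|$. We write $\mu(h)=\int h\,d\mu$. Constants $c,C$ may change from line to line.

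## 3 Repairing an arbitrary imputation

**Lower bound.** The two criteria conflict at every missing rate and every integer effective rank.

**Proposition 1.** *Consider the MCAR setting with Gaussian rows and $\Sigma=\operatorname{diag}(I_r,0)$. Fix $\beta\ge0$ and $\varepsilon>0$. For any imputation procedure, the probability that both*
$$\|S(Z)-\Sigma\|\le\beta\quad\text{and}\quad\|Z-X\|_F^2\le\Big(2-\frac{\beta}{1-\delta}-\varepsilon\Big)\|X^0-X\|_F^2$$
*hold tends to zero as $n\to\infty$.*

See Appendix B.1 for the proof. We now show that no example is worse.

**Non-asymptotic upper bound.** Let $\widehat X$ be any table, for instance the output of a neural imputer. Given a covariance estimate $\widehat\Sigma$ and a tolerance $\beta$, define the compact set
$$\mathcal S=\{Z\text{ a completion}:\ \|S(Z)-\widehat\Sigma\|\le\beta\}.$$
When $\mathcal S\neq\emptyset$, we draw $Z$ from a probability measure $\nu$ on $\mathcal S$ that minimizes
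$$\mathbb E_\nu\|Z-\widehat X\|_F^2+\|\mathbb E_\nu Z-\widehat X\|_F^2.\tag{1}$$

**Theorem 1.** *For every $\widehat X$ and every $X\in\mathcal S$,*
$$\mathbb E_\nu\|Z-X\|_F^2\le2\|\widehat X-X\|_F^2.$$

The proof, in Appendix A.1, is the optimality condition of (1). Randomization is necessary. If $\mathcal S=\{-1,1\}$ and $\widehat X=0$, every deterministic choice loses a factor 4 for some $X$. Convexification lowers an approximation constant in a similar way in density estimation [4].

**Corollary 1.** *Consider the MCAR setting with sub-Gaussian rows, meaning $\|u^\top x_1\|_{\psi_2}\le C\|u^\top x_1\|_{L^2}$ for all $u$. Let $t\ge1$, $n\ge C\delta^{-2}(\mathbf r(\Sigma)+t)$, and*
$$\beta=C\,\frac{\|\Sigma\|}{\delta}\sqrt{\frac{\mathbf r(\Sigma)+t}{n}}.\tag{2}$$
*Take for $\widehat\Sigma$ the estimator of Abdalla [1]. With probability at least $1-2e^{-t}$, simultaneously for all $\widehat X$,*
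$$\|S(Z)-\Sigma\|\le2\beta\qquad\text{and}\qquad\mathbb E_\nu\|Z-X\|_F^2\le2\|\widehat X-X\|_F^2.$$

*Proof.* By [1], $\|\widehat\Sigma-\Sigma\|\le\beta/2$ with probability at least $1-e^{-t}$. By [10], the same holds for $S(X)$. On both events, $X\in\mathcal S$. ∎

The rate (2) is the minimax rate for this problem [12, 13]. Tuning requires $\|\Sigma\|$ and $\operatorname{tr}\Sigma$ only up to constant factors.

**A convex procedure.** To make (1) tractable, we keep only the mean $\bar z_i$ and second moment $G_i$ of each row. Put $V_i=G_i-\bar z_i\bar z_i^\top$. Given $L>0$, minimize
$$\sum_i\big(\operatorname{tr}G_i-2\bar z_i^\top\hat x_i+|\hat x_i|^2\big)+\|\bar Z-\widehat X\|_F^2\tag{3}$$
over completions $\bar Z$ and symmetric matrices $G_i$ such that
$$V_i\succeq0,\qquad(G_i)_{jj}=X_{ij}^2\ \ (j\in O_i),\qquad\operatorname{tr}G_i\le L,\qquad\Big\|\frac1n\sum_iG_i-\widehat\Sigma\Big\|\le\beta.$$
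By Schur complements, this is a semidefinite program of polynomial size. Write $V_i=\sum_kv_{ik}v_{ik}^\top$ with $v_{i1},v_{i2},\dots$ orthogonal, and return
$$z_i=\bar z_i+\sum_k\epsilon_{ik}v_{ik},$$
where the $\epsilon_{ik}$ are independent random signs. This is a completion, because $V_i$ vanishes on the observed coordinates.

**Theorem 2.** *Assume that $X\in\mathcal S$ and $\max_i|x_i|^2\le L$. Put $D=\|\widehat X-X\|_F$. Then $\mathbb E\|Z-X\|_F^2\le2D^2$, the expectation being over the signs. Moreover, let $A\ge\|\widehat\Sigma\|+\beta$, $t>0$ and $\ell=t+\log(8+8L/A)$. With probability at least $1-2e^{-t}$,*
$$\|Z-X\|_F^2\le2D^2+4D\sqrt{Lt},\qquad\|S(Z)-\widehat\Sigma\|\le\beta+2\sqrt{\frac{LA\ell}{n}}+\frac{4L\ell}{3n}.$$

See Appendix A.1 for the proof. In the setting of Corollary 1, we can take $A=C\|\Sigma\|$ and $L=C\|\Sigma\|r'$, where $r'=\mathbf r(\Sigma)+t+\log n$. When $n\ge r'(t+\log r')$, rounding then adds at most
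$$C\|\Sigma\|\sqrt{r'(t+\log r')/n}$$
to the covariance error. This term depends on neither $p$ nor $\delta$.

**Cell-wise contamination.** Theorems 1 and 2 only require the cells in $O_i$ to be correct. In the presence of outliers, let $O_i$ be the trusted cells, possibly none. One can then take for $\widehat X$ the output of a filter-and-impute method from [13], and for $\widehat\Sigma$ any robust estimator with a known error bound.

## 4 Optimal trade-off in high dimension

We now determine the price for a given spectrum. We use random eigenvectors, as in the simulations of [13].

**Assumption H.** The setting is MCAR with Gaussian rows and fixed $\delta$. The covariance is $\Sigma=H\Lambda H^\top$, where $H$ is Haar orthogonal and $\Lambda$ is deterministic and diagonal. The eigenvalues lie in a fixed compact interval $J\subset(0,\infty)$, and their empirical law converges to $\mu$. Finally,
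$$p\to\infty,\qquad n/p\to\infty,\qquad\log n=o(p).$$

Define $s>0$ and two functions on $J$ by
$$F(\lambda)=\frac{\lambda}{\lambda+s},\qquad\mu(F)=\delta,\qquad\kappa=sF.$$
We will see that conditional-mean imputation has limiting squared error $\mu(\kappa)=\delta s$ per cell.

For $a,b\in L^2(\mu)$ with $b\ge0$, put $q=(\lambda+s)a^2+b^2$. Define
$$\Delta(\beta)=\inf\Big\{\mu(q):\ \ |2\lambda a+q-\kappa|\le\beta\ \ \mu\text{-a.e.},\quad\mu(a)=0,\quad\mu(b)^2\ge\delta\mu(q)\Big\}.\tag{4}$$
This problem is convex in $(a,q)$, because $v\mapsto\mu(\sqrt v)^2$ is increasing and concave. The pair $(a,q)=(0,\kappa)$ is feasible. It satisfies the last constraint strictly, since $\sqrt F>F$. Hence $\Delta(\beta)\le\delta s$.

**Theorem 3.** *Let Assumption H hold and let $\beta\ge0$.*

*(i) Every imputation procedure with $\|S(Z)-\Sigma\|\le\beta+o_P(1)$, even one that knows $\Sigma$, satisfies*
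$$\liminf\frac{\mathbb E\|Z-X\|_F^2}{np}\ge\delta s+\Delta(\beta).$$

*(ii) For every $\varepsilon>0$, there is a polynomial-time procedure, depending only on $\delta,\mu,J,\beta,\varepsilon$, such that*
$$\mathbb P\big(\|S(Z)-\Sigma\|\le\beta+\varepsilon\big)\to1,\qquad\limsup\frac{\mathbb E\|Z-X\|_F^2}{np}\le\delta s+\Delta(\beta)+\varepsilon.$$

*Sketch of proof.* The conditional mean of a row is $m=F(\Sigma)y$, where $y$ behaves like the row plus white noise of variance $s$. A correction $u=z-m$ splits into $a(\Sigma)y$ and an uncorrelated part with variance profile $b^2$. The first constraint in (4) bounds the covariance error.

The other two constraints hold because $u$ vanishes on the observed cells. Orthogonality to $\Sigma^{-1}m$ gives $\mu(a)=0$. Membership in a random subspace of codimension about $\delta p$ gives $\mu(b)^2\ge\delta\mu(q)$. Conversely, a linear iteration approximately realizes every feasible pair. Complete proofs are in Appendices A.2, A.3 and B.2. ∎

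The price of a consistent covariance is therefore $\pi=1+\Delta(0)/(\delta s)$.

**Corollary 2.**

*(i) If $\mu$ is a point mass at $\sigma^2$, then $\Delta(\beta)=((1-\delta)\sigma^2-\beta)_+$ and $\pi=2$.*

*(ii) For every other $\mu$, we have $1<\pi<2$.*

*(iii) If $\mu$ puts mass $\alpha<\min(\delta,1-\delta)$ at $K$ and the rest at $1$, then $\pi\to2-\alpha/\delta$ as $K\to\infty$.*

See Appendix C.2. By (iii), the conflict almost disappears when $\delta\le1/2$ and the number of strong factors approaches the number of observed cells per row. Posterior sampling still pays a factor 2 there.

Keeping the observed cells matters. For $\Sigma=I$, dropping the last two constraints in (4) would give an excess error of $(1-\sqrt\delta)^2$, whereas the true excess is $1-\delta$.

## 5 Conclusion and future work

Entrywise accuracy and covariance accuracy conflict by a factor of at most 2, and an existing imputer can be corrected without retraining. For well-conditioned Gaussian data with random eigenvectors, (4) gives the exact trade-off. We have not removed the logarithms in Theorem 2, and Theorem 3 does not cover $n\asymp p$ or $\mathbf r(\Sigma)\ll p$. These questions remain open, as does the practical performance of (3).

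## References

[1] P. Abdalla. Covariance estimation under missing observations and $L_4$–$L_2$ moment equivalence. arXiv:2305.12981.

[2] J.-F. Beaumont. Calibrated imputation in surveys under a quasi-model-assisted approach. *JRSS B*, 2005.

[3] Y. Blau and T. Michaeli. The perception-distortion tradeoff. *CVPR*, 2018.

[4] O. Bousquet, D. Kane and S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.

[5] B. Collins and P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.*, 2006.

[6] D. Freirich, T. Michaeli and R. Meir. A theory of the distortion-perception tradeoff in Wasserstein space. *NeurIPS*, 2021.

[7] B. Gelein, D. Haziza and D. Causeur. Preserving relationships between variables with MIVQUE based imputation for missing survey data. *J. Multivariate Anal.*, 2014.

[8] M. Ghosh. Constrained Bayes estimation with applications. *JASA*, 1992.

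[9] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

[10] V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 2017.

[11] T. Louis. Estimating a population of parameter values using Bayes and empirical Bayes methods. *JASA*, 1984.

[12] K. Lounici. High-dimensional covariance matrix estimation with missing observations. *Bernoulli*, 2014.

[13] K. Lounici and G. Pacreau. Robust covariance estimation with missing values and cell-wise contamination. *NeurIPS*, 2023.

[14] J. Ma and L. Ping. Orthogonal AMP. *IEEE Access*, 2017.

[15] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.

[16] S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 2017.

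[17] J. Näf, E. Scornet and J. Josse. What is a good imputation under MAR missingness? arXiv:2403.19196.

[18] G. Ohayon, T. Adrai, M. Elad and T. Michaeli. Reasons for the superiority of stochastic estimators over deterministic ones. *ICML*, 2023.

[19] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

[20] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

## A Proofs of upper bounds

### A.1 Proofs of Theorems 1 and 2

In both problems, let $\bar Z$ be the optimal mean and $v=\mathbb E\|Z-\bar Z\|_F^2$. Put $U=\bar Z-\widehat X$ and $W=X-\widehat X$. The first term of each objective is affine in the variables, and its value at the optimum is $v+\|U\|_F^2$.

The point mass at $X$ is feasible for (1), and $(x_i,x_ix_i^\top)_i$ is feasible for (3). The derivative from the optimum towards this point is nonnegative:
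$$\|W\|_F^2-v-\|U\|_F^2+2\langle U,W-U\rangle\ge0.$$
Therefore
$$\mathbb E\|Z-X\|_F^2=v+\|U-W\|_F^2\le2\|W\|_F^2-2\|U\|_F^2.\tag{5}$$
This proves Theorem 1 and the first claim of Theorem 2.

By orthogonality, $|z_i-\bar z_i|^2=\operatorname{tr}V_i$ for every choice of signs. Thus
$$\|Z-X\|_F^2-\mathbb E\|Z-X\|_F^2=2\sum_{i,k}\epsilon_{ik}v_{ik}^\top(\bar z_i-x_i).$$
By (5), the squared coefficients in the sum add up to at most $L\|\bar Z-X\|_F^2\le2LD^2$. Hoeffding's inequality gives the entrywise bound.

For the covariance we use the matrix Bernstein inequality of [16], in the form of [19, Theorem 7.7.1]. It concerns independent centred symmetric matrices of norm at most $R$, with total variance at most $\mathsf V$. For $u\ge\|\mathsf V\|^{1/2}+R/3$, their sum has norm above $u$ with probability at most
$$8\,\mathbf r(\mathsf V)\exp\Big(-\frac{u^2/2}{\|\mathsf V\|+Ru/3}\Big).$$

Apply this to $(z_iz_i^\top-G_i)/n$. Since $|z_i|^2\le2\operatorname{tr}G_i\le2L$, we may take $R=2L/n$. The variance is at most $(2L/n)\bar G$, where $\bar G=n^{-1}\sum_iG_i$ has trace at most $L$ and norm at most $A$. Raising the top eigenvalue of $\bar G$ to $A$ gives a majorant with $\|\mathsf V\|=2LA/n$ and $\mathbf r(\mathsf V)\le1+L/A$. Take $u=\sqrt{2\|\mathsf V\|\ell}+2R\ell/3$. ∎

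### A.2 Tools and definitions

From now on Assumption H is in force, except in B.1, and constants may depend on $\delta$ and $J$. Consider one row $x$, its mask $P$, and an independent $g\sim N(0,I)$. The matrix $T=(P-\delta I)/(\delta(1-\delta))$ satisfies
$$I+(1-\delta)T=\frac P\delta,\qquad I-\delta T=\frac{I-P}{1-\delta},\qquad T^{-1}=P-(1-\delta)I.\tag{6}$$

We identify a continuous function $h$ on $J$ with $h(\Sigma)$, and call it *centred* if $\mu(h)=0$. For random vectors $v,v'$, we write $[v,v']=h$ if
$$\|\mathbb E[vv'^\top\mid H]-h(\Sigma)\|\to0\quad\text{in probability}.$$

A *noise* is a finite sum of vectors $Th_1Th_2\cdots Th_k\xi$, where $k\ge1$, $\xi\in\{x,g\}$, and $h_1,\dots,h_{k-1}$ are centred. An *admissible* vector is a finite sum of terms $hx$ or $hg$ with $h$ arbitrary, and terms $he$ with $h$ centred and $e$ a noise. Thus $T$ maps admissible vectors to noises.

**Lemma 1.** *For noises $e,e'$, we have $[e,x]=[e,g]=0$, and $[e,e']$ is a constant. For admissible $v,v'$,*
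$$[Tv,Tv']=\frac{\mu([v,v'])}{\delta(1-\delta)}.$$

This is an operator-norm form of the orthogonality behind the OAMP algorithm [14], and iteration (7) below is the linear case of that algorithm. We prove the lemma in Appendix C.1.

Modulo null elements, $[\cdot,\cdot]$ is an inner product on noises. Let $\mathcal N$ be the completion. The formulas of Lemma 1 extend to $\mathcal N$ by continuity.

Define, from the observed cells,
$$y_1=Px/\delta,\qquad y_{N+1}=Px/\delta-T(F-\delta)y_N.\tag{7}$$
By (6), $e_N=y_N-x$ is a noise, and
$$e_{N+1}=T\big((1-F)x-(F-\delta)e_N\big).$$
Since $\mu((F-\delta)^2)=\delta(1-\delta)-\mu(F(1-F))$, this recursion is a contraction on $\mathcal N$. Its limit $e$ satisfies
$$\mu(F(1-F))\,[e,e]=\mu(\lambda(1-F)^2).$$
As $\lambda(1-F)=sF$, we obtain $[e,e]=s$.

### A.3 Proof of Theorem 3(ii)

**Continuous profiles.** Take a nearly optimal pair $(a,q)$ in (4) and mix it with a small weight of $(0,\kappa)$. By concavity, we then have $\mu(b)^2>\delta\mu(q)>0$.

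The identity
$$(\lambda+s)(F+a)^2+b^2=\lambda+2\lambda a+q-\kappa\tag{8}$$
shows that the point $(\sqrt{\lambda+s}\,(F+a),b)$ has squared radius in $[(\lambda-\beta)_+,\lambda+\beta]$. It lies in the upper half-plane. Approximate its squared radius and its angle in $L^2(\mu)$ by continuous functions on $J$ obeying the same bounds. Then subtract from the resulting $a$ its mean, which is small.

We obtain continuous $a$ and $b\ge0$ with
$$\mu(a)=0,\qquad\mu(b)^2>\delta\mu(q)>0,\qquad\mu(q)\le\Delta(\beta)+\frac\varepsilon2,\qquad\sup_J|2\lambda a+q-\kappa|\le\beta+\frac\varepsilon2.$$

**The rule for known $\Sigma$.** Set
$$\tau=\delta\mu(q),\qquad B=b/\mu(b),\qquad\gamma=b\sqrt{1-\tau/\mu(b)^2}.$$
Then $\mu(B)=1$, $\delta\mu(B^2)<1$ and $\gamma^2+\tau B^2=b^2$. Starting from $\eta_1=0$, define
$$v_N=ay_N+\gamma g+(B-1)\eta_N,\qquad\eta_{N+1}=-\delta Tv_N,$$
$$z_N=Px+\frac{I-P}{1-\delta}\big((F-\delta)y_N+v_N\big).$$
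The vector $z_N$ uses only the observed cells and $g$, and it agrees with those cells.

Each $v_N$ is admissible. The linear part of the recursion for $\eta_N$ multiplies squared norms in $\mathcal N$ by $\delta(\mu(B^2)-1)/(1-\delta)<1$. Since $e_N$ converges, $\eta_N$ converges to some $\eta\in\mathcal N$. Lemma 1 gives
$$(1-\delta)[\eta,e]=-\mu\big(a\{\lambda(1-F)-s(F-\delta)\}\big)+\mu\big((B-1)(F-\delta)\big)[\eta,e].$$
The first term is $-\delta s\,\mu(a)=0$. The coefficient in the second has absolute value below $1-\delta$, by Cauchy–Schwarz. Hence $[\eta,e]=0$.

Applying Lemma 1 again,
$$(1-\delta\mu(B^2))[\eta,\eta]=\delta\mu\big((\lambda+s)a^2+\gamma^2\big)=(1-\delta\mu(B^2))\tau.$$
So $[\eta,\eta]=\tau$. By (6) and (7),
$$z_N=(F+a)y_N+\gamma g+B\eta_N+\delta(e_{N+1}-e_N)+(\eta_{N+1}-\eta_N).$$
Using (8), as $N\to\infty$ we get, uniformly on $J$,
$$[z_N,z_N]\to\lambda+2\lambda a+q-\kappa,\qquad[z_N-x,z_N-x]\to\kappa+q.$$

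Fix a large $N$ and apply this rule to each row. Given $H$ and $P$, the row $z_N$ is the image of $(x,g)$ under a matrix of bounded norm. Bounded convergence gives the entrywise claim.

For i.i.d. rows with sub-Gaussian norm at most $K$, the empirical second moment deviates from its mean by $O_P(K^2\sqrt{p/n})$ when $p\le n$ [20, Remark 5.40]. Applying this given $H$ proves the covariance claim.

**Unknown $\Sigma$.** Split the rows into two halves. On each half, compute the debiased estimator
$$\delta^{-2}S(X^0)+(\delta^{-1}-\delta^{-2})\operatorname{diag}S(X^0)$$
and clip its eigenvalues to $J$. By the same deviation bound, it is consistent in operator norm. So is any fixed continuous function of it.

Use this estimate in place of $\Sigma$ on the other half. The matrix defining $z_N$ remains bounded and changes by $o_P(1)$ in norm, uniformly in $P$. Given $H$ and the estimating half, the changes in the imputed rows are i.i.d. with sub-Gaussian norm $o_P(1)$. The table therefore changes by $o_P(\sqrt n)$ in operator norm, and by $o(np)$ in expected squared Frobenius norm. Both claims persist. ∎

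## B Proofs of lower bounds

### B.1 Proof of Proposition 1

Let $u$ and $w$ list the imputed and true values of the missing cells in the first $r$ columns. Given the masks, $w$ is standard Gaussian and independent of $u$. Also,
$$\|X^0-X\|_F^2=|w|^2=nr(1-\delta+o_P(1)).$$
If $\|S(Z)-\Sigma\|\le\beta$, the trace of the leading $r\times r$ block gives
$$|u|^2\ge nr(1-\beta)-\|X^0\|_F^2=nr(1-\delta-\beta+o_P(1)).$$
Finally, $u^\top w=|u|\zeta$ with $\zeta$ standard normal, so
$$\|Z-X\|_F^2\ge|u-w|^2\ge(1-n^{-1/2})|u|^2+|w|^2-n^{1/2}\zeta^2.$$
The three displays give the result. ∎

### B.2 Proof of Theorem 3(i)

For one row, let $m=\mathbb E[x\mid H,P,Px]$, $\rho=\Sigma^{-1}m$ and $y=(\Sigma+sI)\rho$. Then $m=Fy$. The vector $\rho$ is supported on the observed set $O$, where it equals $\Sigma_{OO}^{-1}x_O$.

**Lemma 2.** *For continuous $h$, we have $p^{-1}\mathbb E[y^\top hy\mid H]\to\mu((\lambda+s)h)$ in probability. Moreover, $p^{-1}\mathbb E|x-m|^2\to\delta s$.*

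*Proof.* Let $R=F-(I-P)=F-\delta+T^{-1}$. The relations $PFy=Px$ and $(I-P)(1-F)y=0$ give $Ry=Px$. By (7),
$$R(y_N-y)=T^{-1}(y_N-y_{N+1}).$$
For every $v$,
$$v^\top(2P-I)Rv=v^\top PFPv+v^\top(I-P)(1-F)(I-P)v\ge c|v|^2.$$
Thus $|y-y_N|\le C|e_{N+1}-e_N|$. The first claim follows from $e_N\to e$ and $[e,e]=s$. The second follows from $\mathbb E|x-m|^2=\operatorname{tr}\Sigma-\mathbb E|Fy|^2$ and bounded convergence. ∎

The next lemma is the source of the last constraint in (4). It uses two standard facts.

- A $1$-Lipschitz function on $SO(p)$ has sub-Gaussian deviations of order $p^{-1/2}$ [15, Chapter 5].
- If a closed subset of the unit sphere has Gaussian width $w<k/\sqrt{k+1}$, a uniform subspace of codimension $k$ meets it with probability at most $3.5\exp(-(k/\sqrt{k+1}-w)^2/18)$ [9].

**Lemma 3.** *Fix $0<\varepsilon<\sqrt\delta$ and a partition of $J$ into intervals $J_1,\dots,J_d$. Let $\Pi_l$ be the corresponding spectral projections of $\Sigma$, with ranks $p_l$. With probability at least $1-Ce^{-cp}$, every $u$ with $Pu=0$ satisfies*
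$$\sum_l\sqrt{p_l}\,\operatorname{dist}(\Pi_lu,\mathbb R\Pi_ly)\ge(\sqrt\delta-\varepsilon)\sqrt p\,|u|.\tag{9}$$
*The constants also depend on $\varepsilon$ and $d$.*

*Proof.* Outside an event of exponentially small probability, $k=|O|$ satisfies $\sqrt k\ge(\sqrt\delta-\varepsilon/2)\sqrt p$ and $k<p$. Condition on such a $k$, and work in the eigenbasis of $\Sigma$.

The observed subspace $W$ is then uniform of dimension $k$. Given $W$, the density of $\rho$ on $W$ is
$$(2\pi)^{-k/2}\det(\Lambda_W)^{1/2}\exp(-\rho^\top\Lambda\rho/2),$$
where $\Lambda_W$ is the compression of $\Lambda$ to $W$. The reference measure $dW\,\mathrm{Leb}_W(d\rho)$ is rotation invariant. Hence, given $\rho$, the law of $W$ has density $\psi\propto\det(\Lambda_W)^{1/2}$ with respect to the uniform law on subspaces containing $\rho$.

As a function of a rotation of $\rho^\perp$, $\log\det\Lambda_W$ is $C\sqrt p$-Lipschitz. Concentration therefore gives $\mathbb E\psi^2\le C$ under the uniform law. By Cauchy–Schwarz, it suffices to prove (9) when $\rho$ is fixed and $W^\perp$ is uniform of codimension $k-1$ in $\rho^\perp$.

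Now $y$ is fixed too. Let $u\in\rho^\perp$ be a unit vector violating (9). Let $g$ be standard Gaussian, and let $g_0$ be its projection on the span of the $\Pi_ly$. Then
$$g^\top u\le|g_0|+(\sqrt\delta-\varepsilon)\sqrt p+\Big(\sum_l(|\Pi_lg|-\sqrt{p_l})^2\Big)^{1/2}.$$
Each square in the last sum has mean at most 2. The closure of the violating set thus has width at most $(\sqrt\delta-\varepsilon)\sqrt p+3\sqrt d$. Gordon's theorem completes the proof. ∎

**Passing to the limit.** Let $m_i,\rho_i,y_i$ now denote these vectors for row $i$, and put $u_i=z_i-m_i$. Define measures on $J$ by
$$\mathsf Q(h)=\frac1{np}\sum_iu_i^\top hu_i,\qquad\mathsf A(h)=\frac1{np}\sum_iu_i^\top hy_i,\qquad\mathsf Y(h)=\frac1{np}\sum_iy_i^\top hy_i.$$
By the orthogonality property of conditional expectation and Lemma 2,
$$\frac{\mathbb E\|Z-X\|_F^2}{np}=\delta s+\mathbb E\,\mathsf Q(1)+o(1).\tag{10}$$

Given $H$, the rows are independent. Lemma 2 and Chebyshev's inequality then give $\mathsf Y\to(\lambda+s)\mu$ weakly, in probability. Since $\log n=o(p)$, inequality (9) holds for all rows with probability tending to one.

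Fix nested partitions whose mesh tends to zero and whose cut points are $\mu$-null. From any subsequence, extract one along which the following hold almost surely:

- $\mathsf Y\to(\lambda+s)\mu$;
- $\limsup\|S(Z)-\Sigma\|\le\beta$;
- for each of these partitions and each rational $\varepsilon$, (9) eventually holds for all rows.

By (10) and Fatou's lemma, it suffices to prove $\liminf\mathsf Q(1)\ge\Delta(\beta)$ on such a realization. We may assume this lower limit is finite. Extract again so that it is a limit and $\mathsf Q,\mathsf A$ converge weakly. We check the three constraints of (4) for the limit measures.

*First constraint.* Since $\mathsf A(h)^2\le\mathsf Q(1)\mathsf Y(h^2)$, we have $\mathsf A=(\lambda+s)a\mu$ for some $a\in L^2(\mu)$. Testing $S(Z)-\Sigma$ against nonnegative $h(\Sigma)$ gives
$$-\beta\mu\le F^2\mathsf Y+2F\mathsf A+\mathsf Q-\lambda\mu\le\beta\mu.$$
Hence $\mathsf Q=q\mu$, with $|2\lambda a+q-\kappa|\le\beta$. The measure $\mathsf Q-2t\mathsf A+t^2\mathsf Y$ is nonnegative for every $t$. Therefore $b=\sqrt{q-(\lambda+s)a^2}$ is well defined.

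*Second constraint.* The vectors $u_i$ and $\rho_i$ have disjoint supports. Thus $\mu(a)=\mathsf A(1/(\lambda+s))=0$.

*Third constraint.* Let $t_l$ be the $\mu$-average of $a$ on $J_l$, or zero if $\mu(J_l)=0$. Bound the distance in (9) by $|\Pi_l(u_i-t_ly_i)|$, and take the $\ell^2$ norm over rows. Minkowski's inequality gives, in the limit,
$$\sqrt{\delta\mu(q)}\le\sum_l\sqrt{\mu(J_l)}\Big(\int_{J_l}\big(b^2+(\lambda+s)(a-t_l)^2\big)\,d\mu\Big)^{1/2}.$$
As the partition is refined, the right side tends to $\mu(b)$ by martingale convergence. So $\mu(b)^2\ge\delta\mu(q)$.

The pair $(a,b)$ is feasible, and therefore $\lim\mathsf Q(1)=\mu(q)\ge\Delta(\beta)$. ∎

## C Proofs of technical results

### C.1 Proof of Lemma 1

We first show that, for $k\ge0$ and centred $h_1,\dots,h_k$,
$$\big\|\mathbb E[Th_1T\cdots h_kT\mid H]\big\|\to0\quad\text{in probability}.\tag{11}$$
For $k=0$, this is $\mathbb ET=0$.

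**Diagonal entries.** Put $W_i=h_1Th_2\cdots Th_i$. We may take $H$ uniform on $SO(p)$, since changing the sign of a column leaves $\Sigma$ unchanged. Given $P$, each $(W_i)_{jj}$ is $C$-Lipschitz in $H$. All these entries are therefore within $O_P(\sqrt{\log p/p})$ of their conditional means.

By permutation invariance, each conditional mean equals
$$\frac{\mathbb E_H\operatorname{tr}(PW_i)}{|O|}\qquad\text{or}\qquad\frac{\mathbb E_H\operatorname{tr}((I-P)W_i)}{p-|O|}.$$
By asymptotic freeness under Haar orthogonal conjugation [5], the expected normalized traces of the alternating centred products $W_i$ and $TW_i$ tend to zero. Hence $\max_j|(W_i)_{jj}|\to0$ in probability. As it is bounded, it also tends to zero in $L^1$.

**Resampling.** Write $G(T)=h_1T\cdots h_kT$, and let $T^{(j)}$ be $T$ with its $j$th diagonal entry resampled. Since $T_{jj}$ is centred and independent of $T^{(j)}$, row $j$ of $\mathbb E[TG(T)\mid H]$ equals row $j$ of
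$$\mathbb E\big[T_{jj}\big(G(T)-G(T^{(j)})\big)\mid H\big].$$
Expand in the rank-one difference $T^{(j)}-T$. In row $j$, each of the $2^k-1$ terms is a product of some $(W_i)_{jj}$, a bounded scalar, and row $j$ of a bounded matrix that does not depend on $j$. Assembling the rows gives a matrix of norm at most $C\sum_i\max_j|(W_i)_{jj}|$. This proves (11).

**Covariances.** Equation (11) gives $[e,x]=[e,g]=0$ at once. Now take
$$e=Th_1\cdots Th_k\xi,\qquad e'=Th_1'\cdots Th_{k'}'\xi'.$$
Their covariance vanishes if $\xi\ne\xi'$. Otherwise, let $\omega=\lambda$ if $\xi=x$ and $\omega=1$ if $\xi=g$. After averaging over $\xi$, the middle factor of $ee'^\top$ is $h_k\omega h_{k'}'$. Its centred part contributes nothing, by (11).

Its constant part leaves a factor $T^2$, which equals $I/(\delta(1-\delta))$ plus a multiple of $T$. The multiple of $T$ again contributes nothing. Repeating this reduction gives
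$$[e,e']=\mathbf 1_{\{k=k'\}}\frac{\mu(h_k\omega h_k')\prod_{i<k}\mu(h_ih_i')}{(\delta(1-\delta))^k}.$$
The remaining claims follow by bilinearity. ∎

### C.2 Proof of Corollary 2

(i) The constraint $\mu(a)=0$ forces $a=0$, and the last constraint is then automatic. Moreover $\kappa=\delta s=(1-\delta)\sigma^2$.

(ii) Take $a=t(\lambda-\mu(\lambda))$ and $q=\kappa-2\lambda a$. This pair is feasible for $\beta=0$ and small $t>0$, because the last constraint is strict at $t=0$. Its cost is $\delta s-2t\operatorname{Var}_\mu(\lambda)<\delta s$. Conversely, every feasible pair satisfies
$$\delta s=\mu(2\lambda a+q)\le C\sqrt{\mu(q)}+\mu(q),$$
so $\Delta(0)>0$.

(iii) As $K\to\infty$, we have $s\to(1-\delta)/(\delta-\alpha)$ and $(1-\alpha)\kappa(1)\to1-\delta$. Any feasible pair of bounded cost has $a(K)=O(K^{-1/2})$. The constraint $\mu(a)=0$ then gives $a(1)\to0$, so
$$\mu(q)\ge(1-\alpha)(\kappa(1)-2a(1))=1-\delta+o(1).$$

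For the reverse bound, take $b(K)=0$, and let $a(K)=O(1/K)$ be the positive root of $(K+s)a^2+2Ka=\kappa(K)$. Determine $a(1)$ and $b(1)$ from the two equality constraints. Then
$$\mu(q)\to1-\delta,\qquad\mu(b)^2\to(1-\alpha)(1-\delta)>\delta(1-\delta).$$
The pair is feasible for large $K$. Hence $\Delta(0)\to1-\delta$, and $\pi\to1+(\delta-\alpha)/\delta$. ∎
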